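\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\pto}{\overset{p}{\to}}

\title{\bfseries A Short Analysis of the K-fold Personalization Test,
with a Correction to Its Type-I Error Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}\noindent\bfseries
A decision to tailor interventions should rest on a test whose guarantees
are easy to check. The K-fold personalization test was introduced with two:
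its type-I error tends to zero, and its estimator is asymptotically normal
and efficient. The first is false as stated for general covariates, since
the error can tend to one under all of its assumptions. We characterize
exactly the settings in which it is true, which include every finite
covariate space, and prove it there in a few lines. We also prove it for
general covariates, with no added assumption, once the estimated standard
deviation is bounded below by any positive constant. This repaired guarantee
and the efficiency of the original estimator follow from one short expansion.
\end{quotation}

\noindent
Tailoring a treatment, a training program or a recommendation is worthwhile
only if it improves on the best option that could be given to everyone.
Li and Brunskill~\cite{LB} proposed the K-fold Personalization Test (KPT) to
decide this from data. Their main theorem (Theorem~3.1 of their supplement,
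extended to repeated splits in Corollary~3.2) asserts that the probability of
a false rejection tends to zero. They also argue that the underlying estimator
is semiparametrically efficient. The two arguments use twenty lemmas and
propositions.

Statistics of this kind are known to be delicate. When nobody benefits from
departing from the best single intervention, an estimate and its standard
error can vanish together~\cite{LvdL17,SLS}. We show that this invalidates
the main theorem of~\cite{LB}, so \emph{no proof of it can exist in its
stated generality}. We give short proofs of the two closest true statements.
One keeps the test unchanged and covers every population and policy class for
which the assertion holds. The other keeps the full generality and puts a
floor under the denominator.

\section*{Method}

The personalization effect $\psi$ is the value of the best policy in a class
$\Pi$ minus the value of the best single intervention $a^*$. The KPT splits
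$n$ observations into $K$ folds and gives each observation a doubly robust
score, using a policy, an intervention and models learned on other folds. It
repeats this $S$ times and reports $z=\sqrt n\,\tilde\psi/\tilde\sigma$.

Three observations shorten the analysis. First, $\tilde\psi$ and
$\tilde\sigma$ are the mean and standard deviation of all $nS$ scores pooled,
so folds and repetitions need no separate treatment. Second, a score is
exactly zero wherever the learned policy agrees with the learned intervention.
Third, the average regret $\bar R\ge0$ of the learned policies can be kept in
the expansion with its sign:
\[
\tilde\psi=\text{average of oracle scores}-\bar R+o_P(n^{-1/2}).
\]
Under the null hypothesis the oracle scores vanish, and regret can only lower
the estimate. Under fast policy learning the regret is negligible, and the
oracle average remains.

\section*{Results}

\subsection*{Properties of the Personalization Test}

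Call $a^*$ \emph{isolated} if policies in $\Pi$ cannot depart from it on sets
of arbitrarily small positive probability. This holds when the covariate
space or the policy class is finite. Under the assumptions of~\cite{LB}, we
prove the following.
\begin{enumerate}
\item If $a^*$ is isolated, then under the null $z=0$ with probability
tending to one (Theorem~\ref{thm:main}(a)).
\item Whether or not $a^*$ is isolated, replacing $\tilde\sigma$ by
$\max(\tilde\sigma,\tau)$ for any fixed $\tau>0$ makes the type-I error tend
to zero (Theorem~\ref{thm:main}(b)). Power still tends to one against every
fixed alternative.
\item With fast policy learning, $\tilde\psi$ is asymptotically normal. It is
efficient under a weaker separation condition than the one used
in~\cite{LB} (Corollary~\ref{cor:normal} and Proposition~\ref{prop:eff}).
\end{enumerate}

\subsection*{False Rejections in Two Examples}

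Isolation is necessary for the first result. For every null population in
which it fails, there are learners that meet all the assumptions and whose
rejection probability has upper limit one (Theorem~\ref{thm:converse}). These
learners are chosen adversarially, but ordinary ones also contradict the
claimed limit of zero. An example is empirical welfare maximization over
threshold rules, in a randomized trial where treatment harms everyone equally
(Proposition~\ref{prop:ewm}).

\subsection*{Discussion}

The original guarantee is sound for a finite policy class, such as the
three-age-bracket class in the Job Corps analysis of~\cite{LB}. For richer
classes, a floor restores it without changing the estimate, at some cost in
finite-sample power when $\tilde\sigma<\tau$. As in~\cite{LB}, all limits are
taken at a fixed distribution, so they do not say how to choose $\tau$ for a
given sample size. Our counterexamples concern the theorem and do not show
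that any empirical finding of~\cite{LB} is wrong.

\renewcommand{\refname}{References and Notes}
\newpage
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\section{Notations and objective}

Let $W_1,\dots,W_n$ be independent copies of $W=(X,A,Y)\sim P$, where $A$
takes values in a finite set $\A$ of arms. Write
\[
r(x,a)=\E[Y\mid X=x,A=a],\qquad p(a|x)=P(A=a\mid X=x),\qquad
\epsilon=Y-r(X,A).
\]
The policy class $\Pi$ contains the constant policies, which we identify with
the arms. Define
\[
V(\pi)=\E\, r(X,\pi(X)),\qquad d(\pi,\pi')=P(\pi(X)\ne\pi'(X)).
\]
For a learned policy these integrate over a fresh $X$ only, so they are
random. Let $\pi^*$ maximize $V$ over $\Pi$ and let $a^*$ maximize it over
$\A$. Put $\psi=V(\pi^*)-V(a^*)$. The null hypothesis is $H_0:\psi=0$.

We say that $a^*$ is \emph{isolated} if there is $\delta>0$ such that no
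$\pi\in\Pi$ has $0<d(\pi,a^*)<\delta$.

\subsection{The K-fold personalization estimator}

The doubly robust scores of an arm and of a policy are
\[
\Gamma_a(W)=r(X,a)+\frac{\ind\{A=a\}}{p(a|X)}\bigl(Y-r(X,a)\bigr),
\qquad \Gamma_\pi(W)=\Gamma_{\pi(X)}(W).
\]
The oracle score is $h^*=\Gamma_{\pi^*}-\Gamma_{a^*}$, and
$\sigma^2=\Var(h^*)$.

Fix $K\ge3$ and $S\ge1$, and let $n\to\infty$ through multiples of $K$. For
each $s\le S$, partition the indices into $K$ equal folds, independently of
the data. For each of the resulting $SK$ folds $I$, learn $\hat\pi\in\Pi$,
$\hat a\in\A$, $\hat r$ and $\hat p$ from observations outside $I$. We suppress
the fold in the notation. ``Training data'' means these observations, the
partition and any randomness in the learners. How they are divided among the
four learners will not matter.

Let $\hat\Gamma$ be $\Gamma$ with $(\hat r,\hat p)$ in place of $(r,p)$. In
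split $s$, an observation $i\in I$ receives the score
\[
h_{si}=\hat\Gamma_{\hat\pi}(W_i)-\hat\Gamma_{\hat a}(W_i).
\]
Let $\hat\psi_s$ and $\hat\sigma_s^2$ be the empirical mean and variance of
$h_{s1},\dots,h_{sn}$. The KPT computes
\[
\tilde\psi=\frac1S\sum_s\hat\psi_s=\frac1{nS}\sum_{s,i}h_{si},\qquad
\tilde\sigma^2=\frac1S\sum_s\bigl[\hat\sigma_s^2+(\hat\psi_s-\tilde\psi)^2\bigr]
=\frac1{nS}\sum_{s,i}(h_{si}-\tilde\psi)^2 .
\]
The original statistic and its version with floor $\tau>0$ are
\[
z=\frac{\sqrt n\,\tilde\psi}{\tilde\sigma},\qquad
z^\tau=\frac{\sqrt n\,\tilde\psi}{\max(\tilde\sigma,\tau)},
\]
with $0/0=0$ as in~\cite{LB}. A test rejects when its statistic exceeds a
fixed $c>0$; in~\cite{LB}, $c$ is the $1-\alpha/2$ normal quantile. The main
theorem of~\cite{LB} asserts that $\Pr(z>c)\to0$ under $H_0$ and
Assumptions~1--10 below when $S=1$. Its corollary asserts the same for any
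fixed $S$.

\section{Related Work}

The test, the assumptions and the efficiency statement are due to Li and
Brunskill~\cite{LB}, and our tools are standard. The scores go back to
Robins, Rotnitzky and Zhao~\cite{RRZ}. Splitting their error into centered
terms and a product term is the usual cross-fitting argument~\cite{DML},
which~\cite{LB} also uses. Expanding around the value of the learned policy
follows van der Laan and Luedtke~\cite{vdLL15}. Differentiability of the
unrestricted optimal value was characterized in~\cite{LvdL16}. The
near-maximizer argument in Proposition~\ref{prop:eff} appears, for a different
value function, in Park, Lu and Yang~\cite[Appendix~C.9.1]{PLY}.

The floor is also an existing idea. For binary treatments, Luedtke and van der
Laan~\cite{LvdL17} and Shi, Lu and Song~\cite{SLS} recognized the degeneracy
under the null and truncated the estimated standard deviation from below. What
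we add is the reduction of the KPT analysis to one lemma, the exact condition
for its type-I error theorem, and the counterexamples.

Recently, He and Yan~\cite{HY} refuted normality claims for cross-fitted
heterogeneity tests, and Fava~\cite{Fava} obtained normal limits with a
corrected variance. Both study dependence between folds.
Theorem~\ref{thm:converse} has a different cause, since its scores are
independent.

\section{When the K-Fold Personalization Test Has Valid Type-I Error}

We keep the numbering of~\cite{LB}. Conditions on the learners apply to every
fold $I$ and every arm $a$. Write
\[
u_a(x)=\hat r(x,a)-r(x,a),\qquad v_a(x)=1/\hat p(a|x)-1/p(a|x).
\]

\begin{assumption}[SUTVA] $Y=Y(A)$.\end{assumption}
\begin{assumption}[Unconfoundedness] $Y(a)\perp A\mid X$.\end{assumption}
\begin{assumption}[Overlap] $p(a|x)\ge\eta>0$.\end{assumption}
\begin{assumption}[Bounded reward] $|r(x,a)|\le B$.\end{assumption}
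\begin{assumption}[Consistent models]
$\sum_{i\in I}\bigl(u_a(X_i)^2+v_a(X_i)^2\bigr)=o_P(n)$.\end{assumption}
\begin{assumption}[Best-arm learning]
$\Pr(\hat a\ne a^*)=o(n^{-1/2})$.\end{assumption}
\begin{assumption}[Product rate]
$\sum_{i\in I}|u_a(X_i)v_a(X_i)|=o_P(\sqrt n)$.\end{assumption}
\begin{assumption}[Bounded noise variance]
$\E[\epsilon^2\mid X,A]\le C$.\end{assumption}
\begin{assumption}[Nonzero noise]
$\E[\epsilon^2\mid X,A]\ge c_0>0$.\end{assumption}
\begin{assumption}[Consistent policy]
$\pi^*$ is unique up to null sets, and $\E\,d(\hat\pi,\pi^*)\to0$.
\end{assumption}

We have written the assumptions in the form in which~\cite{LB} uses them.
Thus Assumption~2 concerns potential outcomes, Assumptions~4 and~7 bound
absolute values,\footnote{Assumption~7 is printed in~\cite{LB} without
absolute values, but is applied there to sums over subsets of a fold. The
signed version would not suffice. Take $X=\pm1$ and $A\in\{0,1\}$ independent
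and uniform, $r(x,0)=0$ and $r(x,1)=x-\frac12$. Let $\hat\pi=\pi^*$,
$\hat a=a^*$, $u_0=0$, $u_1(x)=n^{-1/8}x$ and $v_1=n^{-1/8}$. The signed sums
are $o_P(\sqrt n)$, yet $\tilde\psi$ has bias $-n^{-1/4}/4$.} and the variance
bounds are conditional (there $\epsilon$ is treated as independent of
$(X,A)$). Our positive results never use Assumption~9, and need only $o(1)$
in Assumption~6. Part~(a) below uses only Assumptions~6 and~10.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~1--10 and $H_0$ hold, and let $c>0$.
\begin{enumerate}
\item[(a)] If $a^*$ is isolated, or more generally if
$n\,d(\hat\pi,a^*)\pto0$ for every fold, then $\Pr(z=0)\to1$. In particular,
$\Pr(z>c)\to0$.
\item[(b)] With no further condition, $\Pr(z^\tau>c)\to0$ for every $\tau>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under $H_0$ the constant policy $a^*$ is optimal in $\Pi$. By uniqueness,
$\pi^*(X)=a^*$ almost surely.

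(a) Isolation and Markov's inequality give
$\Pr(d(\hat\pi,a^*)>0)\le\E\,d(\hat\pi,a^*)/\delta\to0$, so the more general
condition holds. Under that condition, a union bound given the training data
yields
\[
\Pr\bigl(\hat\pi(X_i)\ne\hat a\text{ for some }i\in I\bigr)
\le\Pr(\hat a\ne a^*)+\E\min\{1,n\,d(\hat\pi,a^*)\}\to0 .
\]
There are only $SK$ folds. So with probability tending to one every score is
zero, and $z=0$.

(b) Since $h^*=0$ almost surely, Lemma~\ref{lem:exp} below gives
$\sqrt n\,\tilde\psi=-\sqrt n\,\bar R+o_P(1)$ with $\bar R\ge0$. Hence
$\Pr(z^\tau>c)\le\Pr(\sqrt n\,\tilde\psi>c\tau)\to0$.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $R=V(\pi^*)-V(\hat\pi)\ge0$, and let $\bar R$ be its average over the $SK$
folds. Under Assumptions~3--8 and~10, whether or not $H_0$ holds,
\[
\tilde\psi=\frac1n\sum_{i=1}^n h^*(W_i)-\bar R+o_P(n^{-1/2}),
\qquad \bar R\pto0,\qquad \tilde\sigma\pto\sigma .
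\]
\end{lemma}

\begin{proof}
We have $\E[\Gamma_a\mid X]=r(X,a)$ and
$\E[\Gamma_a^2\mid X]\le L:=B^2+C/\eta$. So for fixed policies,
\begin{equation}\label{eq:moments}
\E\,\Gamma_\pi=V(\pi),\qquad \E\,\Gamma_\pi^2\le L,\qquad
\E(\Gamma_\pi-\Gamma_{\pi'})^2\le4L\,d(\pi,\pi').
\end{equation}

Fix a fold $I$. Call an array $(\xi_i)_{i\in I}$ \emph{negligible} if
$\sum\xi_i=o_P(\sqrt n)$ and $\sum\xi_i^2=o_P(n)$. Sums and differences of
negligible arrays are negligible. Each of the following is sufficient:
\begin{enumerate}
\item[(i)] given some $\sigma$-field, the $\xi_i$ are independent and
centered, and their variances sum to $Q=o_P(n)$;
\item[(ii)] $\sum|\xi_i|=o_P(\sqrt n)$.
\end{enumerate}
In case~(i), both $(\sum\xi_i)^2$ and $\sum\xi_i^2$ have conditional mean $Q$.
So for $t>0$, each exceeds $tn$ with probability at most
$\E\min\{1,Q/(tn)\}\to0$. In case~(ii), both are at most $(\sum|\xi_i|)^2$.

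Let $(\hat\rho,\rho)$ be either $(\hat\pi,\pi^*)$ or $(\hat a,a^*)$. In both
cases $d(\hat\rho,\rho)\pto0$. Put $\Delta=V(\hat\rho)-V(\rho)$,
$b=\hat\rho(X)$ and $J=\ind\{A=b\}$. Substituting $\hat r=r+u$ and
$1/\hat p=1/p+v$ gives
\[
\hat\Gamma_{\hat\rho}-\Gamma_\rho-\Delta
=\Bigl[\Gamma_{\hat\rho}-\Gamma_\rho-\Delta\Bigr]
+\Bigl[\Bigl(1-\frac{J}{p(b|X)}\Bigr)u_b(X)+Jv_b(X)\epsilon\Bigr]
-\Bigl[Ju_b(X)v_b(X)\Bigr].
\]
Evaluated at $(W_i)_{i\in I}$, all three brackets are negligible.
\begin{itemize}
\item Given the training data, the first is centered with variance at most
$4L\,d(\hat\rho,\rho)$, by~\eqref{eq:moments}. Apply~(i).
\item Given the training data and the covariates, the second is centered with
variance at most $\sum_a(u_a(X_i)^2/\eta+Cv_a(X_i)^2)$. Apply~(i) and
Assumption~5.
\item The third satisfies~(ii) by Assumption~7.
\end{itemize}
For the policy, $\Delta=-R$. For the arm, $\Delta=0$ with probability tending
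to one. Subtracting the two cases gives
\[
h_{si}=h^*(W_i)-R+\xi_i\quad(i\in I),\qquad (\xi_i)\text{ negligible}.
\]
Averaging over the folds proves the expansion.

Finally, $R\le2B\,d(\hat\pi,\pi^*)\pto0$. Thus the root mean square of
$h_{si}-h^*(W_i)$ over all $(s,i)$ is $o_P(1)$. By the triangle inequality, it
bounds the difference between $\tilde\sigma$ and the empirical standard
deviation of the $h^*(W_i)$. The latter tends to $\sigma$ by the law of large
numbers.
\end{proof}

The lemma also settles power. If $\psi>0$, then $\tilde\psi\pto\psi$ and
$\tilde\sigma\pto\sigma<\infty$, so both tests reject with probability tending
to one. If moreover $\tau<\sigma$, then $\Pr(z^\tau=z)\to1$.

\subsection{Asymptotic normality of $\tilde\psi$}

\begin{assumption}[Low regret]
$V(\pi^*)-V(\hat\pi)=o_P(n^{-1/2})$.\end{assumption}

\begin{corollary}\label{cor:normal}
Under Assumptions~1--8, 10 and~11, $\tilde\sigma\pto\sigma$ and
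\[
\sqrt n(\tilde\psi-\psi)=\frac1{\sqrt n}\sum_{i=1}^n\bigl(h^*(W_i)-\psi\bigr)
+o_P(1)\Rightarrow N(0,\sigma^2).
\]
\end{corollary}

\begin{proof}
In Lemma~\ref{lem:exp} we now have $\bar R=o_P(n^{-1/2})$. Since
$\E h^*=\psi$, the central limit theorem gives the result.
\end{proof}

\subsection{Efficiency of $\tilde\psi$}

To differentiate $\psi$, Section~3.3 of~\cite{LB} assumes that $\pi^*$ and
$a^*$ exceed all their competitors in value by a fixed positive gap. We need
only the following consequence of that assumption.
\begin{enumerate}
\item[(Sep)] The best arm is unique, and every sequence $\pi_j\in\Pi$ with
$V(\pi_j)\to V(\pi^*)$ has $d(\pi_j,\pi^*)\to0$.
\end{enumerate}
The second clause also holds if uniqueness in Assumption~10 is read pointwise,
that is, if $\pi^*(X)$ beats every other arm at $X$ by some $\gamma(X)>0$.
Indeed, then $d(\pi,\pi^*)\le P(\gamma(X)\le t)+(V(\pi^*)-V(\pi))/t$ for every
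$t>0$.

We work in the nonparametric model, with the usual paths $dP_t=(1+tg)\,dP$ for
bounded $g$ of mean zero. We use the standard efficiency
criterion~\cite[Theorem~25.20 and Lemma~25.23]{vdV}. Suppose that $\varphi$ is
centered and square integrable, and that
$\frac{d}{dt}\psi(P_t)|_{t=0}=\E[\varphi g]$ on all these paths. Then every
regular estimator has asymptotic variance at least $\E\varphi^2$. Moreover, an
estimator equal to $\psi+n^{-1}\sum_i\varphi(W_i)+o_P(n^{-1/2})$ is regular
and attains this bound.

\begin{proposition}\label{prop:eff}
Under Assumptions~1--8, 10, 11 and (Sep), $\tilde\psi$ is regular and
semiparametrically efficient for $\psi$.
\end{proposition}

\begin{proof}
By Corollary~\ref{cor:normal}, it suffices to check the derivative for
$\varphi=h^*-\psi$. Let the subscript $t$ denote quantities under $P_t$, while
$\Gamma_\pi$ remains defined by $P$. Bayes' rule gives
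\[
\frac{p_t(a|x)}{p(a|x)}=\frac{1+t\E[g\mid x,a]}{1+t\E[g\mid x]},\qquad
r_t(x,a)-r(x,a)=\frac{t\E[\epsilon g\mid x,a]}{1+t\E[g\mid x,a]} .
\]
So $p_t/p-1$ and $r_t-r$ are uniformly $O(|t|)$, the latter by Assumption~8.
Directly from the definition of $\Gamma_a$,
\[
\E_t[\Gamma_a\mid X]=r_t+(p_t/p-1)(r_t-r),
\]
with the right side evaluated at $(X,a)$. Therefore, uniformly in $\pi$,
\begin{equation}\label{eq:path}
V_t(\pi)=\E_t\Gamma_\pi+O(t^2)=V(\pi)+t\E[\Gamma_\pi g]+O(t^2).
\end{equation}
Choose $\pi_t\in\Pi$ with $V_t(\pi_t)\ge\sup_\Pi V_t-t^2$. As $t\to0$,
\eqref{eq:path} gives $V(\pi_t)\to V(\pi^*)$. Then (Sep)
and~\eqref{eq:moments} give $\E[\Gamma_{\pi_t}g]\to\E[\Gamma_{\pi^*}g]$. Since
$V(\pi_t)\le V(\pi^*)$,
\[
V_t(\pi^*)\le\sup_\Pi V_t\le V_t(\pi_t)+t^2\le V_t(\pi^*)+o(|t|).
\]
The unique best arm remains best for small $t$. Hence
\[
\psi(P_t)=V_t(\pi^*)-V_t(a^*)+o(|t|)=\psi+t\E[(h^*-\psi)g]+o(|t|).\qedhere
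\]
\end{proof}

\section{Assessing Type-I Error Without Isolation}

The gap in~\cite{LB} lies in the lemma that follows its Corollary~3.2. Two
parts of the numerator, the nuisance remainder and the part labeled
``Term 332'', are bounded by $o_P(1)$ and then dropped from the ratio. Under
$H_0$, however, the denominator also tends to zero. We now show that the
conclusion itself fails.

In both results below, the scores $h_i=h_{si}$ do not depend on $s$. Since
$n\tilde\sigma^2\le\sum_ih_i^2$,
\begin{equation}\label{eq:lower}
z\ge\frac{\sum_ih_i}{(\sum_ih_i^2)^{1/2}}\qquad
\text{whenever }\sum_ih_i>0 .
\end{equation}

\subsection{Isolation is necessary}

\begin{theorem}\label{thm:converse}
Let $P$ and $\Pi$ satisfy Assumptions~1--4, 8, 9 and $H_0$, with $\pi^*$
unique up to null sets. If $a^*$ is not isolated, there are learners for which
Assumptions~1--11 all hold and
\[
\limsup_{n\to\infty}\Pr(z>c)=1\qquad\text{for every }c>0\text{ and every }S.
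\]
Consequently, $\Pr(z>c)\to0$ holds for all learners satisfying
Assumptions~1--10 if and only if $a^*$ is isolated.
\end{theorem}

\begin{proof}
Choose $\pi_j\in\Pi$ with $0<q_j=d(\pi_j,a^*)\to0$. After passing to a
subsequence, choose increasing sample sizes $n_j\sim q_j^{-4/3}$. At all other
sample sizes, let the learners return $\pi^*,a^*,r,p$.

At $n=n_j$, write $q=q_j$ and return $\hat\pi=\pi_j$ and $\hat a=a^*$. Let
$\hat r=r$ and $\hat p=p$, except that at points $x$ with
$b=\pi_j(x)\ne a^*$ we set
\[
\hat r(x,b)=r(x,b)+M,\qquad
\hat p(b|x)=p(b|x)+\tfrac\eta2,\qquad
\hat p(a^*|x)=p(a^*|x)-\tfrac\eta2,
\]
where $M=(4B+2)/\eta$. The errors $u_a,v_a$ are uniformly bounded and vanish
outside a set of probability $q\sim n^{-3/4}$. So the sums in Assumptions~5
and~7 are $O_P(n^{1/4})$, and the regret is at most $2Bq=o(n^{-1/2})$. All
eleven assumptions hold.

The scores are i.i.d.\ and vanish where $\pi_j(X)=a^*$. Elsewhere,
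$\E[h_i^2\mid X_i]$ is bounded by a constant, and
\[
\E[h_i\mid X_i=x]=r(x,b)-r(x,a^*)+M\Bigl(1-\frac{p(b|x)}{\hat p(b|x)}\Bigr)
\ge-2B+\frac{M\eta}2=1 .
\]
Thus $\E\sum h_i\ge nq\to\infty$ and $\Var(\sum h_i)\le\E\sum h_i^2=O(nq)$. By
Chebyshev's inequality, $\sum h_i\ge nq/2$ with probability tending to one. By
Markov's inequality, $\sum h_i^2=O_P(nq)$. So~\eqref{eq:lower} gives
$z\pto\infty$ along $(n_j)$. The other direction of the equivalence is
Theorem~\ref{thm:main}(a).
\end{proof}

For a concrete case, take independent $X\sim\mathrm{Unif}(0,1]$,
$A\sim\mathrm{Bernoulli}(\frac12)$ and $\epsilon\sim N(0,1)$, and let
\begin{equation}\label{eq:trial}
Y(a)=-a+\epsilon,\qquad \Pi=\{x\mapsto\ind\{x\le t\}:0\le t\le1\}.
\end{equation}
The threshold $t$ has value $-t$, so $H_0$ holds with $\pi^*=a^*=0$. The
threshold $n^{-3/4}$ is available at every $n$, so here the construction gives
$\Pr(z>c)\to1$. Continuous covariates are not essential. With the same
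outcomes and unrestricted policies, isolation also fails for any $X$ with
countably infinite support.

\subsection{A standard learner in a randomized trial}

In the trial~\eqref{eq:trial}, take $S=1$ and use the known propensity
$\hat p=\frac12$. Let $\hat r(a)$ be the mean outcome of arm $a$ in the
model-training folds. Let $\hat a$ be the arm with the larger mean in the
policy-training folds. Learn the policy by empirical welfare
maximization~\cite{KT}: for each fold $I$ put
\[
F_I(t)=\sum_{i\in I}G_i\ind\{X_i\le t\},\qquad G_i=2(2A_i-1)Y_i,
\]
and let the threshold $\hat t$ be the smallest maximizer of the sum of $F_I$
over the policy-training folds.

\begin{proposition}\label{prop:ewm}
These learners satisfy Assumptions~1--10, yet $\liminf_n\Pr(z>c)>0$ for every
$c>0$.
\end{proposition}

\begin{proof}
The $G_i$ have mean $-1$ and are independent of the $X_i$. Listed in
increasing order of $X_i$, they are the steps of a random walk that drifts to
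$-\infty$. Such a walk attains its maximum at an almost surely finite time, and
it stays negative forever with positive probability. Hence $\hat t$ is zero or
an order statistic of rank $O_P(1)$, so $\hat t\pto0$ and Assumption~10 holds.
Assumptions~5--7 hold because the arm means are consistent, $\hat a$ errs with
exponentially small probability, and $v_a=0$.

Fix an integer $m>9c^2/K$. Let $E$ be the event that, in every fold,
\begin{enumerate}
\item[(i)] exactly $m$ covariates lie in $(0,1/n]$ and exactly one lies in
$(1/n,2/n]$;
\item[(ii)] these $m+1$ observations have $A=1$ and $Y\in[1,2]$;
\item[(iii)] the walk formed by the remaining observations stays negative.
\end{enumerate}
The probability of~(i) has a positive Poisson limit. Given the covariates,
(ii) and~(iii) are independent, with probabilities bounded away from zero. The
folds are independent, so $\liminf_n\Pr(E)>0$.

On $E$, every fold has $F_I(t)\le F_I(2/n)$ for all $t$, with strict
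inequality for $t\le1/n$. So every learned threshold lies in $(1/n,2/n]$.
Outside an event of vanishing probability, every fold also has $\hat a=0$ and
$|\hat r(0)+\hat r(1)+1|\le1$. The nonzero scores are then those with
$X_i\le\hat t$. There are $N\ge Km$ of them, and each equals
$2Y_i-\hat r(0)-\hat r(1)\in[2,6]$. By~\eqref{eq:lower},
$z\ge2N/(6\sqrt N)\ge\sqrt{Km}/3>c$.
\end{proof}

This proposition refutes the limit of zero for a standard learner. Unlike
Theorem~\ref{thm:converse}, it makes no claim that the nominal level is
exceeded.

\end{document}
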